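\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{A Short Proof of the Scaling of End-to-end Performance Bounds under FBM Cross Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rizk and Fidler showed that a flow which crosses $n$ queues with fractional Brownian motion (fBm) cross traffic of Hurst parameter $H$ has backlog and delay bounds in $\mathcal{O}\bigl(n(\log n)^{\frac{1}{2-2H}}\bigr)$, for any fixed violation probability. We give a short, self-contained proof in their setting. Time is discrete, the servers are work-conserving with constant rate, the through flow has an affine sample path envelope whose rate is below the mean leftover capacity, and no independence is assumed. One union bound controls the cross traffic on all past intervals. The concavity of $t^H$ then bounds its total effect by a single fBm envelope in which the standard deviation is multiplied by $n^{1-H}$. The proof needs no concatenation theorem for stochastic service curves, no special functions, and no optimization of parameters. It gives an explicit bound for every $n$ and every $H\in(0,1)$.
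\end{abstract}

\section{Introduction}
\label{sec:intro}
Measured network traffic is self-similar and long-range dependent \cite{leland}, and fractional Brownian motion (fBm) with Hurst parameter $H>\frac12$ is a standard model for it \cite{norros}. The tail of the backlog of a single queue with such input has been understood since the 1990s. Queues in series are harder, because the interval that matters at one server ends at a random time that is determined by the servers downstream.

The stochastic network calculus deals with this difficulty by assigning a service curve to each server and composing these curves. Ciucu, Burchard, and Liebeherr \cite{ciucu} obtained end-to-end bounds in $\mathcal{O}(n\log n)$ in this way for $n$ servers and traffic with exponentially bounded burstiness (EBB). The main result of Rizk and Fidler \cite{rizk} is the counterpart for fBm cross traffic, namely backlog and delay bounds in
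\begin{equation}
\mathcal{O}\bigl(n(\log n)^{\frac{1}{2-2H}}\bigr).
\label{eq:scaling}
\end{equation}
It concerns work-conserving constant rate servers in discrete time, a fixed violation probability, and a through flow whose envelope rate is below the mean leftover capacity. The flows may depend on each other in any way.

This paper proves (\ref{eq:scaling}) under the same assumptions without composing stochastic service curves. Following busy periods backwards through the network gives $n$ adjacent intervals, one per server, of total length $L$. By a union bound, the cross traffic on each of them exceeds its mean by at most $\mathcal{O}(\sqrt{\log(n+L)})$ standard deviations. By concavity, these standard deviations add up to at most $\sigma n^{1-H}L^H$. The spare capacity is linear in $L$, so it prevails as soon as $(L/n)^{1-H}$ exceeds a multiple of $\sqrt{\log n}$. This is (\ref{eq:scaling}).

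Sect.~\ref{sec:related} fixes the traffic model and discusses earlier arguments. Sect.~\ref{sec:envelope} proves the envelope and recovers the single system theorems of \cite{rizk} from its case $n=1$. Sect.~\ref{sec:leftover} traces the busy periods, Sect.~\ref{sec:e2e} derives the end-to-end bounds, and Sect.~\ref{sec:conclusions} concludes. The complete proof of (\ref{eq:scaling}) consists of Th.~\ref{thm:envelope}, Lem.~\ref{lem:leftover}, and Th.~\ref{thm:e2e}.

\section{Related Work on Tandem Systems and FBM}
\label{sec:related}
Throughout, times are non-negative integers and $[y]_+=\max\{y,0\}$. An fBm source with mean rate $\lambda$ emits $\lambda(u-s)+Z(s,u)$ in the interval $[s,u)$. Here $Z(s,u)=Z(u)-Z(s)$ is a centered Gaussian variable with standard deviation $\sigma(u-s)^H$, where $\sigma>0$ and $H\in(0,1)$. The only property of fBm that we use is the Gaussian tail bound
\begin{equation}
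\mathsf{P}\bigl[Z(s,u)>x\,\sigma(u-s)^H\bigr]\le e^{-x^2/2},\qquad x\ge0.
\label{eq:tail}
\end{equation}

For a single server whose capacity exceeds $\lambda$ by $\rho>0$, Norros \cite{norros} and Duffield and O'Connell \cite{duffield} identified the logarithmic asymptote $\exp(-\upsilon b^{2-2H})$ of the probability that the backlog exceeds $b$, where
\begin{equation}
\upsilon=\frac{1}{2\sigma^2}\Bigl(\frac{\rho}{H}\Bigr)^{2H}\Bigl(\frac{1}{1-H}\Bigr)^{2-2H}.
\label{eq:upsilon}
\end{equation}
We do not use their result. The same constant reaches our bounds through the weighted inequality of arithmetic and geometric means, which gives for all $y,z\ge0$
\begin{equation}
\sigma\sqrt{2\upsilon}\,y^Hz^{1-H}
=\Bigl(\frac{\rho y}{H}\Bigr)^{H}\Bigl(\frac{z}{1-H}\Bigr)^{1-H}
\le\rho y+z.
\label{eq:amgm}
\end{equation}

The derivation of (\ref{eq:scaling}) in \cite{rizk} has several stages.\footnote{A journal version appeared as \cite{rizk12}. Our comparisons and theorem numbers refer only to \cite{rizk}.} It starts from an envelope of growth $t^{H+\beta}$, whose overflow probability involves $\Gamma(\frac{1}{2\beta})$. A tangent construction makes the envelope affine. The resulting profile is integrated a second time and passed to the concatenation theorem of \cite{ciucu}. For fixed $\beta$ the outcome decays only polynomially in $b$. Hence $\beta$ has to be tuned to $b$ and $n$, which is done with Stirling's formula and an approximate minimization. Liebeherr, Burchard, and Ciucu \cite{liebeherr} also compose per-server curves in their analysis of heavy-tailed self-similar traffic, and they treat Gaussian tails in an appendix.

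A second line of work composes the servers on each sample path and takes probabilities afterwards. It goes back to the dynamic servers of Chang \cite{chang} and to Fidler \cite{fidler}, and our Lem.~\ref{lem:leftover} is taken from there. The moment generating function bounds of \cite{fidler} sum over all ways to divide a time span among the servers, and give linear scaling for independent flows with exponential tails. Nikolaus and Schmitt \cite{nikolaus} apply this calculus to dependent flows and evaluate it for fBm.

Our union bound also has predecessors. Guarantees that hold on all subintervals of a fixed window appear in \cite{boorstyn,burchard}. Violation probabilities that decrease into the past, so that no window is needed, are used in \cite{ciucu,rizk}. What we add is a way to combine these ideas. We measure each increment in units of its own standard deviation and let the threshold depend only on how long ago its interval starts. The composition of the $n$ servers then reduces to Jensen's inequality.

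\section{A Joint Bound for $n$ FBM Sample Paths}
\label{sec:envelope}
Let $Z_1,\dots,Z_n$ be fBm processes with parameters $\sigma$ and $H$ and with an arbitrary joint distribution. Fix a time $t$. A \emph{chain} is a sequence of times $0\le t_0\le t_1\le\dots\le t_n=t$. Its \emph{span} is $L=t-t_0$, and its \emph{excess} is
\begin{equation*}
X=\sum_{i=1}^n Z_i(t_{i-1},t_i).
\end{equation*}

\subsection{Envelope for Chains}
There are $\binom{L+n-1}{n-1}$ chains of span $L\le t$, but they are built from only polynomially many intervals. We therefore take the union bound over intervals.

\begin{thm}[\textbf{Chain Envelope}]
\label{thm:envelope}
Let $x(k)\ge0$ be non-decreasing in $k\ge0$. Outside an event of probability at most
\begin{equation*}
\varepsilon_s=\sum_{k=1}^{\infty}\bigl(1+(n-1)k\bigr)\,e^{-x(k)^2/2},
\end{equation*}
every chain satisfies $X\le\sigma n^{1-H}L^H x(L)$.
\end{thm}
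\begin{proof}
Consider the inequalities
\begin{equation*}
Z_i(s,u)\le\sigma(u-s)^H x(t-s),\qquad 0\le s<u\le t,
\end{equation*}
for $i=1,\dots,n$, where for $i=n$ we take only $u=t$. At most $1+(n-1)k$ of them have $t-s=k$. By (\ref{eq:tail}), the probability that any of them fails is at most $\varepsilon_s$.

Suppose that all of them hold. Take any chain and let $\ell_i=t_i-t_{i-1}$. Empty intervals contribute zero to $X$, and $x(t-t_{i-1})\le x(L)$. Since $\ell^H$ is concave and $\sum_i\ell_i=L$,
\begin{equation*}
X\le\sigma x(L)\sum_{i=1}^n\ell_i^H\le\sigma x(L)\,n\Bigl(\frac{L}{n}\Bigr)^{H}.\qedhere
\end{equation*}
\end{proof}

\subsection{Single System Bounds}
The case $n=1$ contains Th.~1 and Th.~2 of \cite{rizk} with their constants. For the first of these the argument is essentially the original one. We do not need either of them later.

\begin{cor}[\textbf{Gamma Bounds of \cite{rizk}}]
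\label{cor:gamma}
Let $\beta\in(0,1-H)$, $h=H+\beta$, and $\eta\in(0,1)$. Outside an event of probability at most
\begin{equation}
\frac{\Gamma(\frac{1}{2\beta})}{2\beta(-\log\eta)^{\frac{1}{2\beta}}},
\label{eq:gamma}
\end{equation}
we have $Z(t-L,t)\le\sqrt{-2\log\eta}\,\sigma L^h$ for all $L\in[0,t]$. If the source alone feeds a work-conserving server of capacity $C>\lambda$, and
\begin{equation*}
-\log\eta=\frac{1}{2\sigma^2}\Bigl(\frac{C-\lambda}{h}\Bigr)^{2h}\Bigl(\frac{b}{1-h}\Bigr)^{2-2h}
\end{equation*}
with $b>0$, then outside the same event the backlog at $t$ is at most $b$ and the first-come first-served delay is at most $b/C$.
\end{cor}
\begin{proof}
Take $n=1$ and $x(k)=\sqrt{-2\log\eta}\,k^\beta$. Then $\varepsilon_s\le\int_0^\infty\eta^{y^{2\beta}}dy$, and the substitution $v=-y^{2\beta}\log\eta$ gives (\ref{eq:gamma}). For the stated $\eta$, inequality (\ref{eq:amgm}) with $h$ and $C-\lambda$ in place of $H$ and $\rho$ bounds the envelope by $(C-\lambda)L+b$. The backlog is $\max_L\{Z(t-L,t)-(C-\lambda)L\}$, and the delay is the backlog divided by $C$.
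\end{proof}

\section{Leftover Service along a Chain}
\label{sec:leftover}
We consider the line topology of \cite{rizk}. A through flow passes $n$ lossless servers that are empty at time $0$. Each server is work-conserving with capacity $C$, so it transmits $C$ in every slot at whose end it is not empty. The scheduling is arbitrary. Server $i$ also receives cross traffic $\lambda(u-s)+Z_i(s,u)$, which leaves the network after this server.

Let $A=D_0$ denote the cumulative through arrivals, with $A(0)=0$. Let $D_i$ denote the cumulative through departures from server $i$, and $D=D_n$. As usual, the departures of a flow never exceed its arrivals, and $D_1,\dots,D_n$ are non-decreasing. Negative increments of the cross traffic, which the fBm model allows, do not affect the argument. The end-to-end backlog and delay are
\begin{align*}
B(t)&=A(t)-D(t),\\
W(t)&=\min\{w\ge0: A(t-w)\le D(t)\}.
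\end{align*}

The following deterministic fact is known \cite{chang,fidler}. We include its proof.

\begin{lem}[\textbf{Leftover Service}]
\label{lem:leftover}
For every $t$ and every sample path there is a chain whose span $L$ and excess $X$ satisfy
\begin{equation*}
D(t)\ge A(t-L)+[(C-\lambda)L-X]_+.
\end{equation*}
\end{lem}
\begin{proof}
Set $t_n=t$. For $i=n,\dots,1$ let $t_{i-1}$ be the last time in $[0,t_i]$ at which server $i$ is empty, and let $\ell_i=t_i-t_{i-1}$. In $[t_{i-1},t_i)$ this server transmits $C\ell_i$, of which at most $\lambda\ell_i+Z_i(t_{i-1},t_i)$ is cross traffic. The rest is through traffic and is non-negative. As $D_i(t_{i-1})=D_{i-1}(t_{i-1})$,
\begin{equation*}
D_i(t_i)-D_{i-1}(t_{i-1})\ge[(C-\lambda)\ell_i-Z_i(t_{i-1},t_i)]_+.
\end{equation*}
Sum over $i$. The left side telescopes, and on the right side $\sum_i[y_i]_+\ge[\sum_i y_i]_+$.
\end{proof}

The chain in Lem.~\ref{lem:leftover} is random. This causes no difficulty, since Th.~\ref{thm:envelope} covers all chains at once.

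\section{End-to-End Backlog and Delay}
\label{sec:e2e}
\subsection{Network Service Curve and Performance Bounds}
Let $R\in(0,C-\lambda)$ be the rate to be guaranteed to the through flow. Write the remaining capacity as $C-\lambda-R=\rho+\Delta$ with any $\rho,\Delta>0$, for instance two equal halves. Take $\upsilon$ from (\ref{eq:upsilon}) and let
\begin{equation*}
K=\sup_{y\ge0}\bigl\{\sigma y^H\sqrt{6\log(1+y)}-\Delta y\bigr\}.
\end{equation*}
The constant $K$ is finite because $H<1$. Neither $\upsilon$ nor $K$ depends on $n$.

\begin{thm}[\textbf{End-to-end Bounds}]
\label{thm:e2e}
Consider the network of Sect.~\ref{sec:leftover} with $n\ge1$, $H\in(0,1)$, and arbitrarily dependent flows. For $\varepsilon\in(0,1)$ let
\begin{equation}
b=n\Biggl(K+\biggl(\frac{1}{\upsilon}\log\frac{n^3}{\varepsilon}\biggr)^{\frac{1}{2-2H}}\Biggr).
\label{eq:b}
\end{equation}
Then for every $t$
\begin{equation}
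\mathsf{P}\Bigl[D(t)<\min_{s\in[0,t]}\{A(s)+[R(t-s)-b]_+\}\Bigr]\le\varepsilon.
\label{eq:service}
\end{equation}
Suppose in addition that, for some $a,\varepsilon'\ge0$ and all $u$, the through flow obeys the sample path envelope
\begin{equation}
\mathsf{P}\Bigl[\max_{s\in[0,u]}\{A(u)-A(s)-R(u-s)\}>a\Bigr]\le\varepsilon'.
\label{eq:through}
\end{equation}
Then, with $w=\lceil(a+b)/R\rceil$, for every $t$
\begin{equation*}
\mathsf{P}[B(t)>a+b]\le\varepsilon+\varepsilon',\quad
\mathsf{P}[W(t)>w]\le\varepsilon+\varepsilon'.
\end{equation*}
\end{thm}
\begin{proof}
Apply Th.~\ref{thm:envelope} with $x(k)^2=2\log\bigl((n+k)^3/\varepsilon\bigr)$. The exceptional event has probability at most
\begin{equation*}
\sum_{k=1}^\infty\frac{\varepsilon nk}{(n+k)^3}
\le\varepsilon n\sum_{k=1}^\infty\frac{1}{(n+k)^2}\le\varepsilon.
\end{equation*}
Outside this event, take the chain of Lem.~\ref{lem:leftover}. Put $y=L/n$ and $z=b/n-K$, so that $x(L)^2=2\upsilon z^{2-2H}+6\log(1+y)$. Using $\sqrt{p+q}\le\sqrt p+\sqrt q$, then (\ref{eq:amgm}) and the definition of $K$,
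\begin{align*}
X/n&\le\sigma y^Hx(L)\\
&\le\sigma\sqrt{2\upsilon}\,y^Hz^{1-H}+\sigma y^H\sqrt{6\log(1+y)}\\
&\le(\rho y+z)+(\Delta y+K).
\end{align*}
Thus $X\le(\rho+\Delta)L+b$, and Lem.~\ref{lem:leftover} gives
\begin{equation}
D(t)\ge A(t-L)+[RL-b]_+.
\label{eq:good}
\end{equation}
This proves (\ref{eq:service}).

The remaining step is the usual passage from a service curve to performance bounds. By (\ref{eq:good}), $B(t)\le A(t)-A(t-L)-RL+b$, which is at most $a+b$ outside the event in (\ref{eq:through}) for $u=t$. If $L\le w$, then (\ref{eq:good}) gives $W(t)\le L\le w$. If $L>w$, then outside the event in (\ref{eq:through}) for $u=t-w$,
\begin{align*}
A(t-w)&\le A(t-L)+R(L-w)+a\\
&\le A(t-L)+RL-b\le D(t),
\end{align*}
and again $W(t)\le w$.
\end{proof}

\subsection{Scaling in the Number of Servers}
Fix $\varepsilon$ and $\varepsilon'$. The constants $R$, $\upsilon$, $K$, and $a$ do not depend on $n$. Hence (\ref{eq:b}) shows that the backlog bound $a+b$ and the delay bound $w$ are in
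\begin{equation*}
\mathcal{O}\bigl(n(\log n)^{\frac{1}{2-2H}}\bigr),
\end{equation*}
which is the result of \cite{rizk}. The bounds are uniform in $t$, so they also hold for any steady state limit in distribution. For $H=\frac12$ the order is $n\log n$, as in \cite{ciucu}.

Condition (\ref{eq:through}) covers the three types of through traffic considered in \cite{rizk}. A constant bit rate flow of rate at most $R$ satisfies it with $a=\varepsilon'=0$. An EBB flow or an fBm flow of rate less than $R$ satisfies it for any $\varepsilon'>0$ once $a$ is large enough. This follows by summing a geometric series in the first case, and from Cor.~\ref{cor:gamma} with $R$ in place of $C$ in the second.

Th.~\ref{thm:e2e} also exhibits the Weibull tail. Solving (\ref{eq:b}) for $\varepsilon$ shows that $S^{net}(t)=(C-\lambda-\rho-\Delta)t$ is a network service curve with deficit profile
\begin{equation*}
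n^3\exp\bigl(-\upsilon\,[b/n-K]_+^{2-2H}\bigr).
\end{equation*}
This is the service curve of \cite{rizk} for the cross traffic envelope rate $\lambda+\rho$, and $\upsilon$ is exactly the single server constant (\ref{eq:upsilon}). The profile obtained in \cite{rizk} after Stirling's approximation has a prefactor proportional to $n^2(b/n)^{1+H}$. The power of $n$ affects only the constant implied in (\ref{eq:scaling}). For readers interested in that constant, Lem.~\ref{lem:prefactor} in the appendix reduces the prefactor to a multiple of $n^2$. We make no comparison with the numerically optimized values in \cite{rizk}.

\section{Conclusions}
\label{sec:conclusions}
For discrete time constant rate servers under arbitrarily dependent fBm cross traffic, the end-to-end scaling of Rizk and Fidler follows from the busy period decomposition, one union bound, and the concavity of $t^H$. The proof shows where each part of (\ref{eq:scaling}) comes from. The union bound costs a factor $\sqrt{\log n}$, and concavity makes $(L/n)^{1-H}$ the quantity that must exceed it. Since only (\ref{eq:tail}) is used, the same bounds hold for any cross traffic whose increments obey this tail bound. The questions raised in \cite{rizk} about a matching lower bound and about the gain from independence are not addressed here.

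\section*{Appendix}
The following variant is not needed for (\ref{eq:scaling}). It takes the same union bound over intervals, but with linear thresholds in the spirit of the rate relaxation of \cite{ciucu}.

\begin{lem}[\textbf{Quadratic Prefactor}]
\label{lem:prefactor}
In the setting of Th.~\ref{thm:e2e}, let $f(v)=\exp\bigl(-\Delta^2v^{2-2H}/(8\sigma^2)\bigr)$ and $M=\int_0^\infty vf(v)\,dv<\infty$. Then (\ref{eq:service}) holds for every $b\ge0$ with
\begin{equation*}
\varepsilon=Mn^2\exp\bigl(-\upsilon(b/n)^{2-2H}\bigr).
\end{equation*}
\end{lem}
\begin{proof}
For $0\le s<u\le t$ write $\ell=u-s$, $k=t-s$, and $v=\ell+k/n$. Consider the inequalities
\begin{equation*}
Z_i(s,u)\le(\rho\ell+b/n)+\Delta v/2,\qquad i=1,\dots,n.
\end{equation*}
Along a chain the values of $v$ add up to at most $2L$. If all the inequalities hold, then every chain has $X\le(\rho+\Delta)L+b$, and Lem.~\ref{lem:leftover} gives (\ref{eq:good}).

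By (\ref{eq:amgm}) and $\ell\le v$, the right side divided by $\sigma\ell^H$ is at least
\begin{equation*}
\sqrt{2\upsilon}\,(b/n)^{1-H}+\Delta v^{1-H}/(2\sigma).
\end{equation*}
By (\ref{eq:tail}) and $(p+q)^2\ge p^2+q^2$ for $p,q\ge0$, each inequality therefore fails with probability at most $\exp(-\upsilon(b/n)^{2-2H})f(v)$. As $f$ is decreasing, the sum of $f(v)$ over all $i$ and all $k,\ell\ge1$ is at most
\begin{equation*}
n\int_0^\infty\!\!\int_0^\infty f(\ell+k/n)\,d\ell\,dk=Mn^2.\qedhere
\end{equation*}
\end{proof}
\end{document}
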